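# Optimal aggregation and selection of value functions from one-step transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ arbitrary candidates for the value function of a $\gamma$-discounted Markov reward process, and $n$ independent transitions from stationarity, how close can one come to the best candidate? We answer this question for the squared $L^2$-error, assuming only that rewards and candidates are bounded. The best possible approximation factor is exactly $1/(1-\gamma^2)$ if the output may be any function, $1/(1-\gamma)$ if it is a distribution over the candidates, and $(1+\gamma)/(1-\gamma)$ if it must be a single candidate. A one-pass multiplicative temporal difference method attains each factor to within $1+\omega$, with probability $1-\delta$, and with a remainder of order $H^3\log(M/\delta)/(\omega n)$, where $H=(1-\gamma)^{-1}$. It requires no realizability, convexity, Bellman completeness or mixing. We show that the rate $H^3\log(M/\delta)/n$ is minimax optimal, and that the factor $1/\omega$ is unavoidable. Thus, in contrast to regression, the exact approximation factor is incompatible with a fast rate. The cubic horizon dependence comes from a small reweighting of the temporal difference, whose mean cancels the variance of the update.

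## 1 Introduction

A practitioner who estimates a value function usually ends up with many estimates, produced by different architectures, regularization levels and stopping times. In regression, the choice among them is routine. Squared errors can be compared on held-out data, and aggregation methods match the best of $M$ candidates up to an additive term of order $\log(M)/n$.

For value functions, held-out transitions do not reveal the error of a candidate. They carry no labels, and the squared temporal difference is contaminated by a variance term that depends on the candidate. When the state space is so large that no state is seen twice, even the Bellman error cannot be estimated without further assumptions.

We can nonetheless ask for an *oracle inequality*: a bound on the error of the output by a multiple of the error of the best candidate, plus a remainder that vanishes with the sample size. The goal of this paper is to find the smallest multiple and the optimal remainder when the transitions are drawn on-policy.

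### 1.1 Related work and our contributions

**Related work:** Oracle inequalities for policy evaluation are best understood for linear classes. Tsitsiklis and Van Roy [14, 15] showed that the temporal difference (TD) fixed point has squared error at most $1/(1-\gamma^2)$ times that of the best linear approximation, and Yu and Bertsekas [21] gave instance-dependent refinements. The closest work to ours is that of Mou, Pananjady and Wainwright [12]. They proved finite-sample oracle inequalities for linear subspaces, with lower bounds that match the approximation factor up to a universal constant. Amortila, Jiang and Szepesvári [1] studied optimal factors for linear classes in the off-policy setting. Both papers obtain lower bounds by hiding structure that the data cannot resolve, as we do.

For kernel classes, Duan, Wang and Wainwright [7] determined the horizon dependence of the error in estimating the TD fixed point. We use their device of bounding the variance of a TD quadratic form by its mean, in a reweighted form, as well as their construction of hard instances from blocks of slowly switching two-state chains. Van der Laan and Kallus [17] analyze fitted evaluation without Bellman completeness through contraction of the projected Bellman operator. Such arguments need a non-expansive projection, and so do not apply to a finite set. Passing to the linear span of the candidates restores contraction, but costs a dimension of $M$ in place of $\log M$.

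Selection among value functions was studied by Farahmand and Szepesvári [8], whose guarantee includes the error of a regression estimate of each candidate's Bellman backup. The tournaments of Xie and Jiang [20] and Liu et al. [11] avoid this regression and allow off-policy data. Their guarantees involve coverage coefficients, and are designed for candidate sets that contain the truth or a uniform approximation of it. To our knowledge, neither the optimal factors nor the optimal remainder were known for an arbitrary set of candidates, even on-policy.

For regression, which is the case $\gamma=0$, see [2, 10, 16]. A gap between aggregation and selection also occurs for density estimation in total variation [5]. Our update combines multiplicative TD learning [13] with the Prod rule [6, 9], and one variant adds the variance penalty of $Q$-aggregation [10]. Second-order online methods were used for deviation-optimal aggregation in [19]. Contraction of Bellman-type operators in information divergences has been used for other purposes in [3, 18].

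**Our contributions:** Theorem 1 gives oracle inequalities for aggregation, randomized selection and selection. The three factors form a geometric progression with ratio $1+\gamma$. The remainder is logarithmic in the number of candidates and cubic in the horizon, for every sample size. Theorem 2 shows that each factor is exactly optimal, already for two candidates, and that the remainder is optimal up to a constant for each fixed $\omega$. It also shows that the remainder must grow as $1/\omega$ when the leading constant approaches the optimum.

### 1.2 Paper organization and notation

Section 2 formulates the problem and defines the estimators. Section 3 states the upper bounds, two corollaries and the lower bounds. The theorems are proved in Section 4, with supporting lemmas deferred to the appendices. Section 5 lists open questions.

**Notation:** We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|$ for the $L^2(\mu)$-norm. The symbols $c,c'$ denote positive universal constants, which we have not tried to optimize.

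## 2 Background and problem set-up

### 2.1 Problem formulation

A Markov reward process (MRP) on a measurable space $\mathcal X$ specifies the joint law of a reward $R\in[-1,1]$ and a successor state $X'$, given the current state $X$. Let $P$ be its transition operator and $\mu$ a stationary distribution. For a known discount $\gamma\in(0,1)$, set $H=(1-\gamma)^{-1}$. The value function $V^*:\mathcal X\to[-H,H]$ is the unique bounded solution of
$$V^*(x)=\mathbb E[R+\gamma V^*(X')\mid X=x].\tag{1}$$

We observe i.i.d. triples $(X_t,R_t,X_t')_{t=1}^n$ with $X_t\sim\mu$. We are also given $M\ge2$ measurable candidates $f_1,\dots,f_M:\mathcal X\to[-H,H]$, not necessarily distinct, that do not depend on these data. The benchmark is
$$\mathrm{OPT}:=\min_{j\in[M]}\|f_j-V^*\|^2 .$$
We consider three tasks, each with its own loss and factor $\alpha(\gamma)$.

| Task | Output | Loss | $\alpha(\gamma)$ |
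|---|---|---|---|
| Aggregation | a function $\hat f$ | $\lVert\hat f-V^*\rVert^2$ | $\dfrac1{1-\gamma^2}$ |
| Randomized selection | a distribution $\hat\lambda$ on $[M]$ | $\sum_j\hat\lambda_j\lVert f_j-V^*\rVert^2$ | $\dfrac1{1-\gamma}$ |
| Selection | an index $\hat\jmath$ | $\lVert f_{\hat\jmath}-V^*\rVert^2$ | $\dfrac{1+\gamma}{1-\gamma}$ |

### 2.2 Multiplicative temporal differences

In this subsection, Section 4.1 and Appendix A, we divide the rewards, the candidates and $V^*$ by $H$, so that
$$|R|\le1-\gamma,\qquad |f_j|\le1,\qquad |V^*|\le1.\tag{2}$$

The method has a step size $\eta\in(0,10^{-3}]$ and a penalty $\nu\in[0,1]$. It starts from the uniform distribution $\lambda_1$ on $[M]$. At step $t$, it forms the mixture $m_t=\sum_j\lambda_{t,j}f_j$ and computes
$$Y_t=R_t+\gamma m_t(X_t'),\qquad D_t=Y_t-m_t(X_t),$$
$$U_{t,j}=f_j(X_t)-m_t(X_t),\qquad S_t=\sum_j\lambda_{t,j}U_{t,j}^2 .$$
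Here $Y_t\in[-1,1]$ is the bootstrapped target and $D_t$ is the temporal difference. The update is $\lambda_{t+1,j}=\lambda_{t,j}(1+Z_{t,j})$, where
$$Z_{t,j}=\eta\Big\{2+\frac{768\,\eta}{4-m_t^2(X_t)}\Big\}U_{t,j}D_t-\eta\nu\big(U_{t,j}^2-S_t\big).\tag{3}$$

The term in braces is at most $7/3$, and both $|U_{t,j}D_t|$ and $|U_{t,j}^2-S_t|$ are at most $4$. Hence $|Z_{t,j}|\le14\eta$. Since also $\sum_j\lambda_{t,j}Z_{t,j}=0$, the weights remain a probability vector. Each step takes $O(M)$ operations.

The three estimators are as follows.

- **Aggregation:** take $\nu=0$ and output $\hat f=\frac1n\sum_{t=1}^n m_t$.
- **Randomized selection:** take $\nu=1-\gamma$ and output $\hat\lambda=\frac1n\sum_{t=1}^n\lambda_t$.
- **Selection:** take $\nu=0$ and output $\hat\jmath\in\arg\min_j\sum_{t=1}^n(f_j(X_t)-Y_t)^2$.

## 3 Main results

All statements in this section use the original scale, with $|R|\le1$.

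### 3.1 Non-asymptotic upper bounds

**Theorem 1 (Oracle inequalities).** *Let $\omega\in(0,1]$ and $\delta\in(0,1)$, and set $\eta=\omega/1000$. For each of the three tasks, every MRP, every set of candidates and every $n\ge1$, the estimator of Section 2.2 satisfies*
$$\mathrm{Loss}\;\le\;(1+\omega)\,\alpha(\gamma)\,\mathrm{OPT}+c\,\frac{H^3\log(M/\delta)}{\omega\,n}\tag{4}$$
*with probability at least $1-\delta$.*

When one candidate equals $V^*$, the squared error is of order $H^3\log(M/\delta)/n$. The cubic dependence is familiar from tabular problems [4], where the transition law of every state can be estimated. Here the states need never repeat, and the conditional variance of the temporal difference can be of order $H^2$ on an unknown set of states. The fraction in (3) deals with these states without estimating any variances.

### 3.2 Some corollaries

Since the candidates are arbitrary, we may take them to be a cover of an infinite class.

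**Corollary 1 (General function classes).** *Let $\mathcal G$ be any class of functions into $[-H,H]$, with sup-norm covering numbers $N(\epsilon)$. For any $\epsilon>0$, $\omega\in(0,1]$ and $\delta\in(0,1)$, there is an estimator that, with probability at least $1-\delta$, satisfies*
$$\|\hat f-V^*\|^2\le\frac{1+\omega}{1-\gamma^2}\inf_{g\in\mathcal G}\|g-V^*\|^2+\frac c\omega\Big\{H\epsilon^2+\frac{H^3\log(2N(\epsilon)/\delta)}n\Big\}.$$

*Proof.* Apply Theorem 1 with parameter $\omega/3$ to an $\epsilon$-cover, clipped to $[-H,H]$. Then use $(a+\epsilon)^2\le(1+\omega/3)a^2+(1+3/\omega)\epsilon^2$ and $(1+\omega/3)^2\le1+\omega$. ∎

The factor of Tsitsiklis and Van Roy is therefore statistically attainable for every totally bounded class, including sparse linear models and neural networks with bounded inputs and weights.

The next corollary relaxes stationarity. It also gives better factors when the chain mixes quickly in the directions along which the candidates differ.

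**Corollary 2 (Other sampling distributions).** *Let $\mu$ be any distribution with $\gamma\,\mu P\le\mu$. Suppose that $\beta\in[0,1)$ satisfies*
$$\gamma\,\big|\mathbb E[u(X)g(X')]\big|\le\beta\,\|u\|\,\|g\|$$
*for all bounded $g$ and all $u$ in the span of the differences $f_j-f_k$. Then Theorem 1 holds with $\alpha(\beta)$ in place of $\alpha(\gamma)$ and $H^2/(1-\beta)$ in place of $H^3$, where randomized selection uses $\nu=1-\beta$.*

The proof is at the end of Section 4.1. For example, any discounted occupancy measure $\mu=(1-\gamma)\sum_{k\ge0}\gamma^k\mu_0P^k$ satisfies the conditions with $\beta=\sqrt\gamma$, and the remainder is again cubic in $H$. The aggregation and selection estimators do not need to know $\beta$.

### 3.3 Minimax lower bounds

The following bounds apply to all estimators, including those that randomize and know $\mu$.

**Theorem 2 (Minimax lower bounds).** *Fix any one of the three tasks.*

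**(a) Approximation factor.** *For every $\gamma\in(0,1)$, there are two candidates with the following property. For every $n$, every $\zeta\in(0,1/2)$ and every estimator, some MRP has $\mathrm{OPT}\ge(1-\gamma)/16$ and*
$$\mathbb P\big[\mathrm{Loss}\ge(1-\zeta)\,\alpha(\gamma)\,\mathrm{OPT}\big]\ge\tfrac12-\zeta .$$

*In parts (b) and (c), let $\gamma\ge1/2$, $\delta\le1/16$ and $M\ge2$.*

**(b) Remainder.** *If $n\ge H\log(M/\delta)$, there are $M$ candidates such that, for every estimator, some MRP has $\mathrm{OPT}=0$ and*
$$\mathbb P\Big[\mathrm{Loss}\ge c'\,\frac{H^3\log(M/\delta)}n\Big]>\delta .$$

**(c) Trade-off.** *If $\omega\in(0,1/2]$ and $n\ge H^3\log(M/\delta)/\omega^2$, there are $M$ candidates such that, for every estimator, some MRP has*
$$\mathbb P\Big[\mathrm{Loss}\ge(1+\omega)\,\alpha(\gamma)\,\mathrm{OPT}+c'\,\frac{H^3\log(1/\delta)}{\omega\,n}\Big]>\delta .$$
*For aggregation and randomized selection with $M\ge32/\omega^2$, the term $\log(1/\delta)$ can be replaced by $\log(M/\delta)$.*

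In part (a), the benchmark stays bounded away from zero as $n$ grows. Hence no factor below $\alpha(\gamma)$ is compatible with a remainder that vanishes uniformly over MRPs.

In part (c), we may take $M=2$ and $\omega^2=H^3\log(2/\delta)/n$ for large $n$. An oracle inequality with leading constant exactly $\alpha(\gamma)$ must then have a remainder of order at least $n^{-1/2}$. In regression, by contrast, aggregation attains the exact constant with a remainder of order $1/n$ [2, 10].

## 4 Proofs

### 4.1 Proof of Theorem 1

We first relate the mean of the update to the errors of interest, which produces the three factors. We then bound the variance of the update, which produces the horizon dependence. A supermartingale argument combines the two.

#### 4.1.1 The building blocks

We work under the normalization (2). Let $\mathbb E_t$ denote expectation over the $t$-th triple, given the earlier ones. Define
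$$a_j^2=\|f_j-V^*\|^2,\qquad e_t^2=\|m_t-V^*\|^2,\qquad s_{t,j}^2=\|f_j-m_t\|^2,$$
$$v_t=\sum_j\lambda_{t,j}s_{t,j}^2,\qquad \ell_t=\sum_j\lambda_{t,j}a_j^2=e_t^2+v_t,\qquad G_{t,j}=2\,\mathbb E_t[U_{t,j}D_t].$$
All of these are determined by the first $t-1$ triples. A bar denotes the average over $t\in[n]$; for instance, $\overline{e^2}=\frac1n\sum_te_t^2$. Set
$$\tau:=\frac{2\log(3M/\delta)}{\eta n}.$$

**Lemma 1 (Basic inequalities).** *For all $t$ and $j$,*
$$(1-\gamma^2)\,e_t^2\le a_j^2+G_{t,j},\tag{5}$$
$$(1-\gamma)(e_t^2+s_{t,j}^2)\le a_j^2+G_{t,j}\le(1+\gamma)(e_t^2+s_{t,j}^2).\tag{6}$$

A multiplicative update controls $\overline G_j$ up to $\eta$ times the second moment of $U_{t,j}D_t$. Bounding this moment by $4s_{t,j}^2$ would force $\eta\lesssim1-\gamma$, and would give a remainder of order $H^4$. The next lemma bounds it instead by the mean of a quantity that is linear in $U_{t,j}$, and which can therefore be added to the update.

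**Lemma 2 (Variance inequality).** *For all $t$ and $j$,*
$$\frac1{64}\,\mathbb E_t\big[U_{t,j}^2D_t^2\big]\le\mathbb E_t\Big[\frac{U_{t,j}D_t}{4-m_t^2(X_t)}\Big]+\frac{a_j^2}6 .$$

**Lemma 3 (Control of the drift).** *With probability at least $1-\delta/3$, for all $j$,*
$$\overline G_j-\nu\big(\overline{s_j^2}-\overline v\big)\le152\,\eta\,a_j^2+24\,\eta\nu\,\overline\ell+\tau.\tag{7}$$

For selection, we also need the excess squared residuals $W_{t,j}=(f_j(X_t)-Y_t)^2-D_t^2$.

**Lemma 4 (Empirical residuals).** *With probability at least $1-2\delta/3$, for all $j$,*
$$\Big|\overline W_j-\big(\overline{s_j^2}-\overline G_j\big)\Big|\le16\,\eta\,\overline{s_j^2}+\frac\tau2 .$$

These lemmas are proved in Appendix A.

#### 4.1.2 Putting together the pieces

We work on the events of Lemmas 3 and 4. Let $*$ denote an index that minimizes $a_j^2$.

**Aggregation.** Here $\nu=0$. Jensen's inequality, together with (5) and (7), gives
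$$(1-\gamma^2)\|\hat f-V^*\|^2\le(1-\gamma^2)\,\overline{e^2}\le(1+152\eta)\,a_*^2+\tau.\tag{8}$$

**Randomized selection.** Here $\nu=1-\gamma$, so the left inequality in (6) gives
$$G_{t,*}-\nu(s_{t,*}^2-v_t)\ge\nu\,\ell_t-a_*^2 .$$
The loss of $\hat\lambda$ equals $\overline\ell$. Averaging over $t$ and applying (7), we obtain
$$(1-\gamma)(1-24\eta)\,\overline\ell\le(1+152\eta)\,a_*^2+\tau.\tag{9}$$

**Selection.** Here $\nu=0$. Define $Q_j=\overline{e^2}+\overline{s_j^2}-\overline G_j$. Averaging (6) and rearranging gives
$$(1-\gamma)Q_j\le a_j^2+\gamma\overline G_j\qquad\text{and}\qquad a_j^2\le(1+\gamma)Q_j+\gamma\overline G_j,\tag{10}$$
and (7) gives $\gamma\overline G_j\le152\eta a_j^2+\tau$. Let
$$B:=\frac{(1+152\eta)\,a_*^2+\tau}{1-\gamma}.$$
Then $Q_*\le B$ by (10), and $\overline{e^2}\le B$ by (8).

By definition, $\overline W_{\hat\jmath}\le\overline W_*$. Combining Lemma 4 with the bounds $\overline{s_j^2}\le2a_j^2+2\overline{e^2}$ and $a_*^2\le a_{\hat\jmath}^2$ yields
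$$Q_{\hat\jmath}\le Q_*+16\eta\big(\overline{s_{\hat\jmath}^2}+\overline{s_*^2}\big)+\tau\le(1+64\eta)B+64\eta\,a_{\hat\jmath}^2+\tau .$$
We substitute this into the second inequality in (10) and find
$$(1-280\eta)\,a_{\hat\jmath}^2\le(1+\gamma)(1+64\eta)B+3\tau.\tag{11}$$

**Conclusion.** For $\eta=\omega/1000$ and $\omega\le1$,
$$\frac{(1+64\eta)(1+152\eta)}{1-280\eta}\le\frac{1+0.23\,\omega}{1-0.28\,\omega}\le1+\omega .$$
Thus each of (8), (9) and (11) bounds the normalized loss by $(1+\omega)\alpha(\gamma)a_*^2+c\tau/(1-\gamma)$. Multiplying by $H^2$ proves Theorem 1. ∎

*Proof of Corollary 2.* Stationarity is used twice. In Lemma 1 it bounds a cross term, and under the present assumption that lemma holds with $\beta$ in place of $\gamma$. In Lemma 2 it is used only through $\gamma\mu P\le\mu$. The argument of Section 4.1.2 therefore applies with $\beta$ in place of $\gamma$, and the final rescaling is still by $H^2$. ∎

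### 4.2 Proof of Theorem 2

#### 4.2.1 High-level overview

One family of MRPs serves for all three parts. Each state carries a visible sign and a hidden sign, and the hidden sign of the next state copies the visible sign of the current one. A component of the value function along the hidden sign then leaves almost no trace in the data, which gives part (a). A small copying error changes the value function at little cost in Kullback–Leibler (KL) divergence, which gives part (b). The two effects are correlated, and their cross term gives part (c). We use the original scale throughout.

#### 4.2.2 Construction of the MRPs

A state is a triple $x=(b,y,z)\in[K]\times\{\pm1\}\times[0,1)$, and $\mu$ is uniform. We call $b$ the block.

Divide $[0,1)$ into $N$ equal cells, and regard each cell as a circle. In cell $k$, mark an arc that starts at a *phase* $\phi_k$ and occupies a fraction $(1-\gamma)/2$ of the cell. Let $h(z)=-1$ on the marked arcs and $h(z)=1$ elsewhere. The hidden sign is $w(x)=y\,h(z)$. Within every block and cell,
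$$\mathbb E[y]=\mathbb E[w]=0\qquad\text{and}\qquad\mathbb E[yw]=\gamma.\tag{12}$$

Fix $\rho\in[0,1/4]$, $q\in[0,1/H]$ and $\sigma\in\{\pm1\}^K$. Set $q_b=0$ if $\sigma_b=1$, and $q_b=q$ otherwise. From state $x$, the chain stays in block $b$ and moves according to the density
$$1+(1-q_b)\,y(x)\,w(x')$$
relative to the uniform distribution on that block. The reward takes values $\pm1$, is conditionally independent of $X'$, and has conditional mean
$$r(x)=y/2+\sigma_b\,\rho\,(w-\gamma y)\in[-1,1].$$

By (12), $\mu$ is stationary, $Pw=(1-q_b)y$ and $Py=\gamma(1-q_b)y$. Substitution into (1) shows that the value function is $\sigma_b\rho w+A_{\sigma_b}y$, where
$$A_+=\frac{1/2}{1-\gamma^2},\qquad A_-=\frac{1/2+\rho\gamma q}{1-\gamma^2+\gamma^2q}.$$
With $A=(A_++A_-)/2$ and $\kappa=(A_+-A_-)/2$, we can write it as
$$V_\sigma=Ay+\sigma_b(\rho w+\kappa y),\qquad\text{and we set}\quad\Delta^2:=\|\rho w+\kappa y\|^2=\rho^2+2\gamma\rho\kappa+\kappa^2 .$$

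We use only two parameter regimes. If $q=0$, then $\kappa=0$. If $\gamma\ge1/2$, then
$$\kappa=\frac{\gamma q\,\{\gamma/2-\rho(1-\gamma^2)\}}{2(1-\gamma^2)(1-\gamma^2+\gamma^2q)}\ge\frac{q/32}{12/H^2}\ge\kappa_0:=\frac{H^2q}{400}.\tag{13}$$

#### 4.2.3 Construction of the candidates

For $\sigma$ in a set $\Sigma$ of $J$ sign vectors, define
$$f_\sigma=Ay+\sigma_b(\theta\rho+\kappa)\,y,$$
where $\theta=\gamma$ for aggregation and $\theta=1$ for the other two tasks. We repeat candidates as needed to obtain $M$ of them, and identify the copies. These functions do not depend on $N$ or on the phases, and $|f_\sigma|\le A_++1/4\le H$.

Since $\|f_\sigma-V_\sigma\|^2=\rho^2(1+\theta^2-2\gamma\theta)$, we have
$$\alpha(\gamma)\,\mathrm{OPT}\le C\rho^2,\tag{14}$$
where $C=1$ for aggregation, $C=2$ for randomized selection, and $C=2(1+\gamma)$ for selection.

We use two choices of $\Sigma$.

**The pair.** Here $K=1$ and $\Sigma=\{\pm1\}$. The candidate $f_\sigma$ is a best one for $V_\sigma$, so (14) is an equality. For $\theta=1$, we also have
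$$\|f_\sigma-V_\sigma\|^2=2(1-\gamma)\rho^2,\qquad\|f_{-\sigma}-V_\sigma\|^2=2(1+\gamma)(\rho^2+2\rho\kappa)+4\kappa^2.\tag{15}$$

**The Hadamard family.** Here $K=J$ is the largest power of two not exceeding $M$, and $\Sigma$ consists of the rows of a Hadamard matrix. The functions $V_\sigma-Ay$ are orthogonal, each with norm $\Delta$. For $\theta=1$ and $\sigma'\ne\sigma$,
$$\|f_{\sigma'}-V_\sigma\|^2=(\rho+\kappa)^2+\Delta^2.\tag{16}$$

#### 4.2.4 Reduction to testing

Call a cell *unvisited* if it contains the $z$-coordinate of none of the $2n$ observed states. A *list* is a subset of $\Sigma$ computed from the data, the phases of the unvisited cells, and independent randomness.

**Lemma 5 (Testing bound).** *Let $\delta\le1/16$ and $N\ge2n^2/\delta$. Suppose that either*

*(i) the list always has at most one element, and $4nHq^2\le\log(J/\delta)$; or*

*(ii) the list always has at most $\sqrt J/4$ elements, and $4nHq^2\le\log J$.*

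*Then for some $\sigma\in\Sigma$ and some phases, the list misses the true vector $\sigma$ with probability greater than $\delta$. If $q=0$ and $J=2$ in case (i), this probability can be taken to be at least $1/2-2n^2/N$.*

The proof is in Appendix B. Let $\|\cdot\|_\circ$ be the $L^2$-norm under $\mu$ conditioned on the unvisited cells, so that $\|g\|^2\ge(1-2n/N)\|g\|_\circ^2$. By (12), the functions $V_\sigma-Ay$ have the same inner products in both norms. Moreover, $\|\hat f-V_\sigma\|_\circ$ may be used in forming a list.

**Lists for the pair.** For the three tasks, we use respectively
$$\{\sigma:\|\hat f-V_\sigma\|_\circ^2<\Delta^2\},\qquad\{\sigma:\hat\lambda_\sigma>1/2\},\qquad\{\hat\jmath\}.$$
Each has at most one element; for the first, this holds because $\|V_+-V_-\|_\circ=2\Delta$. If the list misses the truth, then, using (15) for the last two tasks,
$$\mathrm{Loss}\ge\begin{cases}(1-2n/N)\,\Delta^2&\text{for aggregation,}\\ C(\rho^2+\rho\kappa)&\text{otherwise.}\end{cases}\tag{17}$$

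**Proof of part (a).** Use the pair with $q=0$ and $\rho=1/4$. Then $\kappa=0$, $\Delta=\rho$, and $\mathrm{OPT}$ equals $(1-\gamma^2)/16$ or $(1-\gamma)/8$. For large $N$, the claim follows from Lemma 5, the bound (17), and equality in (14).

**Proof of part (b).** Use the Hadamard family with $\rho=0$ and $q^2=\log(J/\delta)/(4Hn)$. The assumption on $n$ ensures $q\le1/H$. Here $V_\sigma=f_\sigma$, and distinct candidates are at distance $\sqrt2\,\kappa$. The list $\{\sigma:\|\hat f-f_\sigma\|^2<\kappa^2/2\}$ therefore has at most one element. By Lemma 5(i) and (13), for some MRP and with probability greater than $\delta$,
$$\|\hat f-V^*\|^2\ge\kappa_0^2/2\ge c'H^3\log(M/\delta)/n .$$
The other two tasks follow by taking $\hat f=\sum_j\hat\lambda_jf_j$ and applying Jensen's inequality, or by taking $\hat f=f_{\hat\jmath}$.

**Proof of part (c).** Let $\Lambda=\log(2/\delta)$ for the pair and $\Lambda=\log J$ for the Hadamard family. Set
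$$q^2=\frac{\Lambda}{4Hn}\qquad\text{and}\qquad\rho=\frac{\kappa_0}{8\omega}.$$
The assumption on $n$ gives $q\le1/H$ and $\kappa_0\le\omega/800$, so $\rho\le1/4$. Since $\gamma\ge1/2$ and $\kappa>0$, we can take $N\ge 2n^2/\delta$ so large that $(1-2n/N)\Delta^2\ge\rho^2+\rho\kappa$.

We claim that for some MRP, with probability greater than $\delta$,
$$\mathrm{Loss}\ge(1-\omega)\,C\,(\rho^2+\rho\kappa).\tag{18}$$
For the pair, this follows for all three tasks from (17) and Lemma 5(i).

For the Hadamard family, suppose that $M\ge32/\omega^2$, so that $1/\omega\le\sqrt J/4$. In the aggregation task, use the list $\{\sigma:\|\hat f-V_\sigma\|_\circ^2<(1-\omega)\Delta^2\}$. With $g=\hat f-Ay$, each member satisfies
$$2\langle g,V_\sigma-Ay\rangle_\circ>\|g\|_\circ^2+\omega\Delta^2\ge2\sqrt\omega\,\|g\|_\circ\,\Delta .$$
By Bessel's inequality, the list has at most $1/\omega$ members. In the randomized selection task, use $\{\sigma:\hat\lambda_\sigma>\omega\}$, which also has at most $1/\omega$ members. A miss implies (18), by the choice of $N$ in the first case and by (16) in the second. Lemma 5(ii) now proves the claim.

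Combining (18) with (14), and using $\omega\le1/2$ and $C\ge1$, we obtain
$$\mathrm{Loss}-(1+\omega)\alpha(\gamma)\mathrm{OPT}\ge C\Big(\frac{\rho\kappa_0}2-2\omega\rho^2\Big)=\frac{C\kappa_0^2}{32\,\omega}\ge c'\,\frac{H^3\Lambda}{\omega n}.$$
The pair gives the first statement of part (c). Using whichever family has the larger $\Lambda$ gives the second. ∎

## 5 Discussion

We have determined how well an arbitrary set of value functions can be aggregated, or selected from, using on-policy transitions. The lack of convexity costs nothing in the approximation factor when the output may be a mixture. Requiring a distribution over candidates costs a factor $1+\gamma$, and requiring a single candidate costs the same factor again.

Some questions remain. First, our bounds do not settle whether the term $\log M$ must be multiplied by $1/\omega$ for selection, or for the other two tasks when $M<32/\omega^2$. Second, the lower bounds treat the reward law as unknown, and we have not considered the case of a known reward function. Third, complete rollouts reduce the problem to regression, so it would be interesting to find the optimal factors and remainders for trajectory segments of intermediate length. Finally, the estimator in Corollary 1 enumerates a cover, and it is natural to ask which non-convex classes admit an efficient implementation.

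## Appendix A. Technical results for Theorem 1

### A.1 Proof of Lemma 1

Let $u=f_j-m_t$ and $g=m_t-V^*$. By the Bellman equation (1),
$$G_{t,j}=2\,\mathbb E_t\big[u(X_t)\{\gamma g(X_t')-g(X_t)\}\big].$$
Adding $a_j^2=\|u+g\|^2$ gives
$$a_j^2+G_{t,j}=e_t^2+s_{t,j}^2+2\gamma\,\mathbb E_t[u(X_t)g(X_t')].$$
By the Cauchy–Schwarz inequality and stationarity, the last term is at most $2\gamma s_{t,j}e_t$ in absolute value. The bound $2\gamma se\le s^2+\gamma^2e^2$ gives (5), and the bound $2\gamma se\le\gamma(s^2+e^2)$ gives (6). ∎

### A.2 Proof of Lemma 2

We drop the indices $t$ and $j$. For $x\in[-1,1]$, let $p_x$ be the distribution on $\{\pm1\}$ with $p_x(i)=(2+ix)/4$. Define $k(x,x')=\mathrm{KL}(p_x\,\|\,p_{x'})$. Differentiating in the second argument shows that
$$k(x,x')=\int_x^{x'}\frac{\xi-x}{4-\xi^2}\,d\xi\le\frac{(x'-x)^2}6.\tag{19}$$

Let $T=UD/(4-m^2(X))$. A direct calculation gives
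$$1+T=\sum_{i=\pm1}p_Y(i)\,\frac{p_{f(X)}(i)}{p_{m(X)}(i)},$$
and in particular $T>-1$. Introduce the ideal target $Y^*=R+\gamma V^*(X')\in[-1,1]$. Jensen's inequality under $p_{Y^*}$ yields
$$\log(1+T)\ge\sum_{i=\pm1}p_{Y^*}(i)\log\frac{p_{f(X)}(i)}{p_{m(X)}(i)}-k(Y^*,Y).\tag{20}$$

The map $x\mapsto p_x$ is affine and $\mathbb E[Y^*\mid X]=V^*(X)$. Hence the sum in (20) has expectation
$$\mathbb E\,k\big(V^*(X),m(X)\big)-\mathbb E\,k\big(V^*(X),f(X)\big).$$

Since $R/(1-\gamma)\in[-1,1]$, we have the mixture representations
$$p_{Y^*}=(1-\gamma)\,p_{R/(1-\gamma)}+\gamma\,p_{V^*(X')},\qquad p_Y=(1-\gamma)\,p_{R/(1-\gamma)}+\gamma\,p_{m(X')}.$$
Joint convexity of the KL divergence, followed by $\gamma\mu P\le\mu$, gives
$$\mathbb E\,k(Y^*,Y)\le\gamma\,\mathbb E\,k\big(V^*(X'),m(X')\big)\le\mathbb E\,k\big(V^*(X),m(X)\big).$$
Taking expectations in (20) and using (19), we conclude that
$$\mathbb E\log(1+T)\ge-a^2/6 .$$

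Finally, $T\le4/3$, and $\log(1+z)\le z-z^2/4$ on $(-1,4/3]$. Indeed, the difference $z-z^2/4-\log(1+z)$ vanishes at zero, has derivative $z(1-z)/(2+2z)$, and equals $8/9-\log(7/3)>0$ at $z=4/3$. Hence $\mathbb E[T^2]/4\le\mathbb E[T]+a^2/6$. The claim follows from $T^2\ge U^2D^2/16$. ∎

### A.3 Proof of Lemma 3

Fix $j$, and drop the indices for a single step. We use the identity $(1+Z)^{-1}=1-Z+Z^2/(1+Z)$. Since $|Z|\le0.014$ and the term in braces in (3) is at most $7/3$,
$$\frac{Z^2}{1+Z}\le12\,\eta^2U^2D^2+3\,\eta^2\nu^2(U^2-S)^2 .$$

With $T$ as in Appendix A.2, Lemma 2 gives
$$12\,\mathbb E_t[U^2D^2]\le768\,\mathbb E_t[T]+128\,a^2 .$$
Next, $U^2\le4$, and $S\le1$ because $S$ is the variance of a variable in $[-1,1]$. Hence $(U^2-S)^2\le4U^2+S$. Since $s^2\le2a^2+2e^2$, it follows that
$$\mathbb E_t(U^2-S)^2\le4s^2+v\le8a^2+8\ell .$$
On the other hand, by (3),
$$\mathbb E_t[Z]=\eta\,G+768\,\eta^2\,\mathbb E_t[T]-\eta\nu(s^2-v).$$

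When we combine these relations, the terms in $\mathbb E_t[T]$ cancel. Using $\nu\le1$, we obtain
$$\mathbb E_t\big[(1+Z_{t,j})^{-1}\big]\le1-\eta\Gamma_t\le\exp(-\eta\Gamma_t),$$
where
$$\Gamma_t=G_{t,j}-\nu(s_{t,j}^2-v_t)-152\,\eta\,a_j^2-24\,\eta\nu\,\ell_t .$$

Because $\Gamma_t$ is determined by the first $t-1$ triples, the product $\prod_{t\le n}\exp(\eta\Gamma_t)(1+Z_{t,j})^{-1}$ has mean at most one. By Markov's inequality, it is at most $3M/\delta$ with probability at least $1-\delta/(3M)$. Moreover,
$$\prod_{t\le n}(1+Z_{t,j})=M\lambda_{n+1,j}\le M .$$
On this event, therefore, $\eta\sum_t\Gamma_t\le\log(3M^2/\delta)\le\eta n\tau$. A union bound over $j$ completes the proof. ∎

### A.4 Proof of Lemma 4

We have
$$W_{t,j}=U_{t,j}^2-2U_{t,j}D_t=U_{t,j}\{f_j(X_t)+m_t(X_t)-2Y_t\}.$$
Thus $\mathbb E_tW_{t,j}=s_{t,j}^2-G_{t,j}$ and $\mathbb E_tW_{t,j}^2\le16s_{t,j}^2$. Also $|W_{t,j}|\le4$, since it is a difference of two numbers in $[0,4]$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives
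$$\mathbb E_t\exp\big\{\pm\eta(W_{t,j}-\mathbb E_tW_{t,j})-16\eta^2s_{t,j}^2\big\}\le1 .$$
Multiply over $t$, and apply Markov's inequality at level $\delta/(3M)$ for each $j$ and each sign. ∎

## Appendix B. Proof of Lemma 5

Draw the phases independently and uniformly. Let $\mathbb P_\sigma$ be the resulting joint law of the data and the phases of the unvisited cells.

Given the phases, the likelihood of the data is
$$\prod_{t=1}^n\big\{1+R_t\,r(X_t)\big\}\big\{1+(1-q_{b_t})\,y_t\,w(X_t')\big\}.\tag{21}$$
It is taken relative to the law under which $b_t'=b_t$ and all remaining coordinates, including the rewards, are independent and uniform. Averaging over $R_t$ and $y_t'$ shows that the $2n$ observed cells are independent and uniform. They are therefore distinct except with probability at most $2n^2/N$.

Each of the $2n$ factors in (21) is an affine function of $h$ at one observed point. For fixed data with distinct cells, these values of $h$ are independent with mean $\gamma$, and are independent of the unvisited phases. Integrating out the visited phases thus replaces $w$ by $\gamma y$, and turns (21) into
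$$\prod_{t=1}^n\big\{1+R_ty_t/2\big\}\big\{1+\gamma(1-q_{b_t})\,y_ty_t'\big\}.$$
Let $\mathbb Q_\sigma$ be the law with this likelihood on all data sets, together with independent uniform phases for the unvisited cells. It agrees with $\mathbb P_\sigma$ on the event of distinct cells. The two laws are therefore within total variation distance $2n^2/N\le\delta$.

Under $\mathbb Q_\sigma$, the vector $\sigma$ affects only the conditional mean of the sign $y_ty_t'$ given $b_t$, which is $\gamma$ or $\gamma(1-q)$. Bounding the KL divergence by the $\chi^2$-divergence, we find that for all $\sigma,\sigma'$,
$$\mathrm{KL}(\mathbb Q_\sigma\,\|\,\mathbb Q_{\sigma'})\le\frac{n\gamma^2q^2}{1-\gamma^2}\le nHq^2.\tag{22}$$

Let $E_\sigma$ be the event that the list contains $\sigma$. Suppose, for a contradiction, that $\mathbb Q_\sigma(E_\sigma)\ge1-2\delta\ge7/8$ for all $\sigma$. Fix $\sigma_0\in\Sigma$. By the data processing inequality,
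$$\mathrm{KL}(\mathbb Q_\sigma\,\|\,\mathbb Q_{\sigma_0})\ge\frac78\log\frac1{\mathbb Q_{\sigma_0}(E_\sigma)}-\log2.\tag{23}$$

In case (i), the events $E_\sigma$ are disjoint, so some $\sigma$ has $\mathbb Q_{\sigma_0}(E_\sigma)\le2\delta/(J-1)\le4\delta/J$. Since $J/\delta\ge32$, the right-hand side of (23) is then at least $(\frac78\cdot\frac35-\frac15)\log(J/\delta)>\frac14\log(J/\delta)$.

In case (ii), some $\sigma$ has $\mathbb Q_{\sigma_0}(E_\sigma)\le1/(4\sqrt J)$, and the right-hand side of (23) exceeds $\frac14\log J$.

Both cases contradict (22). Hence $\mathbb Q_\sigma(E_\sigma^c)>2\delta$ for some $\sigma$, and so $\mathbb P_\sigma(E_\sigma^c)>\delta$.

If $q=0$ and $J=2$ in case (i), the two laws $\mathbb Q_\sigma$ coincide. One of the two disjoint events then has probability at most $1/2$, which gives $\mathbb P_\sigma(E_\sigma^c)\ge1/2-2n^2/N$.

In every case, $\mathbb P_\sigma(E_\sigma^c)$ is an average over the phases, so the same bound holds for some fixed phases. ∎
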